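# A Rényi Threshold for State Estimation of Chaotic Skew Products with Finitely Many Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerbino, Giachetti, Le Doussal and De Luca found that noisy monitoring keeps the entropy of a chaotic trajectory bounded once the Kullback–Leibler divergence of the detectors exceeds the Lyapunov exponent $\lambda$. Their observer reads $e^{\lambda t}$ detectors at time $t$. We ask how much of this phase survives with a fixed, nonadaptive array of the same detectors. We consider a $K$-ary shift that drives finitely many angles through Hölder kicks and a unipotent shear, and we let $d$ be the sum of the squared Jordan block sizes. The array has finite resolution in the chaotic coordinate and responds smoothly to the angles, whose initial values are known. If the Rényi divergence of order $d/(d+2)$ is below $\lambda$, the entropy grows linearly for every such system and array. If it is above $\lambda$ and $d\ge3$, we construct a system and an array with bounded entropy. For $d\geq 3$, between the old and new thresholds, we find the exact power law by which the optimal entropy rate vanishes with the resolution. Finally, explicit real-analytic torus maps of sufficiently large dimension achieve bounded entropy anywhere above the original threshold.

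---

*Introduction —* Chaos creates uncertainty at the rate $\lambda$, and measurements remove it. Ref. [1] solved this competition for a particle on a Cayley tree, using the directed polymer [2]. Each site carries a detector whose output has law $P_1$ if the site is occupied and $P_0$ otherwise. With
$$v=D_{\rm KL}(P_1\Vert P_0)-\lambda ,$$
the observer's entropy grows at rate $|v|$ for $v<0$ and stays bounded for $v>0$. This measurement-induced phase transition occurs at the freezing point of the polymer. Related transitions are known for detection and overlap on trees [3,4], and recent work treats diffusing particles in one to three dimensions [5,6].

The tree requires exponentially many detectors, and Ref. [1] asks how far the number of measurements can be reduced. We study the strictest version of this question, in which one finite array is installed in advance and read at every step.

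Two classical results frame the problem. For uniformly hyperbolic maps, homoclinic pairs prevent the consistent removal of additive Gaussian noise at any noise level [7,8]. On the other hand, stationary codes with no regularity requirement achieve zero error at every rate below Shannon capacity [9,10]. Long memory in an infinite-dimensional state can also overcome weak noise [11]. These results do not locate the threshold when the memory consists of finitely many neutral coordinates and the apparatus is regular.

In this Letter we locate it for Hölder skew products with unipotent torus fibers and $d\ge 3$. The Kullback–Leibler divergence is replaced by the Rényi divergence of order $d/(d+2)$. For Gaussian detectors the best possible threshold moves from $v=0$ to $v=2\lambda/d$.

Several tools come from coding theory. The upper bound uses Gallager's fractional moments [12] and the error-event decomposition of convolutional codes [13,14]. The lower bound uses a sphere-packing change of measure [15] and the observation of Jacobs and Berlekamp [16] that rare noise bursts govern tree decoding. Error exponents also determine the moment thresholds for controlling unstable linear systems [17]. Our contribution is to determine exactly how much of a burst the neutral coordinates can repair, and to construct a system that attains this limit.

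*The model —* Fix an integer $K\ge2$ and put $\lambda=\ln K$. A path on the tree is a sequence $x=(\omega_1,\omega_2,\dots)$ of letters in $\{0,\dots,K-1\}$. The state is $X_\tau=(x_\tau,\theta_\tau)$, with $\theta_\tau\in\mathbb T^m=\mathbb R^m/\mathbb Z^m$ and $m\ge1$. It evolves by
$$x_\tau=(\omega_{\tau+1},\omega_{\tau+2},\dots),\qquad \theta_{\tau+1}=U\theta_\tau+\varphi(x_\tau).\tag{1}$$
If the letters are read as base-$K$ digits, the first equation is $x\mapsto Kx \bmod 1$.

The matrix $U$ is an integer unipotent matrix with Jordan block sizes $m_1,m_2,\dots$, and
$$d=\sum_i m_i^2 .$$
Thus $d=m$ for $U=\mathbb 1$, and $d=4$ for the momentum and angle of a kicked rotor. The drive $\varphi$ takes values in $\mathbb R^m$ and is Hölder on the tree: for some $\Lambda<\infty$ and $0<\gamma<1$,
$$|\varphi(x)-\varphi(x')|\le\Lambda\gamma^k\quad\text{if $x,x'$ share their first $k$ letters.}$$
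We write $\|\cdot\|$ for the Euclidean distance to $\mathbb Z^m$.

An *array* consists of $N<\infty$ detectors and a rule $\pi$. At time $\tau$ one detector, drawn afresh from $\pi(\cdot|X_\tau)$, is occupied. As in Ref. [1], it returns a sample of $P_1$, and the others return independent samples of $P_0$. Let $W_X$ be the law of the output vector $\mathbf a_\tau$ in state $X$. The array has *resolution* $n\ge1$ if
$$D_{\rm KL}(W_X\Vert W_{X'})\le\Lambda\left(\gamma^{k-n}+\|\theta-\theta'\|^2\right)\tag{2}$$
whenever $x,x'$ share their first $k\ge n$ letters. This allows sharp pixels of width $K^{-n}$ in $x$. For suitable constants, it also allows every strictly positive rule $\pi$ that is Hölder in $x$ and Lipschitz in $\theta$.

The initial values $x_0,\theta_0$ are independent and uniform, and the observer knows $\theta_0$. The mean entropy of the occupied node and its growth rate are
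$$S_t=H(\omega_1,\dots,\omega_t\mid \mathbf a_0,\dots,\mathbf a_{t-1},\theta_0),\qquad s=\lim_{t\to\infty}S_t/t .$$
We show below that the limit exists. Withholding $\theta_0$ adds only $O(\ln t)$ to $S_t$ and does not change $s$.

Throughout, $P_0\ne P_1$ are mutually absolutely continuous and $D:=D_{\rm KL}(P_1\Vert P_0)<\infty$. Put $\ell=dP_1/dP_0$, and let $\langle\cdot\rangle_0$ denote the average with all detectors empty. The Rényi divergence $D_\alpha$ is defined by
$$M(\alpha):=\langle\ell^\alpha\rangle_0=e^{-(1-\alpha)D_\alpha},\qquad 0<\alpha<1 .$$
Since $\ln M$ is strictly convex, $D_\alpha$ increases strictly and continuously from $0$ to $D$. For $v>0$ there is therefore a unique $\rho>0$ with
$$D_{1/(1+\rho)}=\lambda .\tag{3}$$
In terms of the polymer weight $B=\ell/K$ of Ref. [1], $1/(1+\rho)$ is the second root of $K\langle B^\alpha\rangle_0=1$. When $\rho d<2$, we define $\zeta$ by
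$$\frac1\zeta=\frac1\rho-\frac d2 .\tag{4}$$

*The threshold —* For $v>0$, the inequality $D_{d/(d+2)}<\lambda$ is equivalent to $\rho d<2$, and likewise for the reversed inequalities.

**Theorem 1 (lower bound).** *If $D_{d/(d+2)}<\lambda$, then $s>0$ for every Hölder drive and every array satisfying (2). If also $v>0$, then for every $\varepsilon>0$,*
$$s\ge c\,K^{-n(\zeta+\varepsilon)},$$
*where $c>0$ depends only on $\varepsilon,K,U,\Lambda,\gamma,P_0,P_1$. In particular, $c$ does not depend on $n$ or $N$.*

**Theorem 2 (matching construction).** *For every $K$ and every $U$ with $d\ge3$, there is one Hölder drive with the following properties for all $P_0,P_1$. The arrays below have $(4m+1)K^n$ detectors and satisfy (2) with constants independent of $n$.*

*(a) If $D_{d/(d+2)}>\lambda$, then for every large $n$ there is an array with $\sup_tS_t<\infty$.*

*(b) If $D_{d/(d+2)}<\lambda<D$, then for every $\varepsilon>0$ and every large $n$ there is an array with $s\le K^{-n(\zeta-\varepsilon)}$.*

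This optimal drive need not be continuous as a function of the real number $x$. The next example is analytic, at the price of using more angles.

**Theorem 3 (analytic example).** *Let $\nu\ge2$, and consider the measure-preserving map of $\mathbb T\times(\mathbb T^2)^\nu$ given by*
$$x\mapsto Kx,\qquad q_1\mapsto q_1+(\cos2\pi x,\sin2\pi x),\qquad q_k\mapsto q_k+q_{k-1}\quad(2\le k\le\nu).\tag{5}$$
*If $v>0$ and $\rho(2\nu-1)>2$, then some finite array satisfying (2) has $\sup_tS_t<\infty$.*

The following heuristic explains Eq. (4), although the proofs do not rely on it. A noise burst hides $y$ nats with probability about $e^{-\rho y}$, so the worst burst in a time $T$ hides $\rho^{-1}\ln T$. The pixel overlap supplies $n\lambda$ nats of redundancy, and watching the angles for a time $T$ supplies another $\frac d2\ln T$. If $\rho d<2$, the bursts win at $T\approx K^{n\zeta}$. Formally setting $d=0$ gives the classical high-rate exponent of convolutional codes [13,14].

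*Entropy dynamics —* The constants $c,C>0$ may change from line to line. They never depend on $n$, $N$, times or trajectories.

In End Matter A we construct boxes $E_T\subset\mathbb R^m$, centered at $0$ and of volume proportional to $T^{-d/2}$, and prove three facts.

- **(G1)** If two trajectories share $\theta_0$ and their first $u$ letters, then $\|\theta_\tau-\theta'_\tau\|\le C\gamma^{u-\tau}$ for $\tau\le u$.
- **(G2)** The torus is covered by $CT^{d/2}$ translates of $E_T$, and $\sum_{\tau<T}|U^\tau y|^2\le C$ for $y\in E_T$.
- **(G3)** If $R\ge1$ and $\sum_{\tau<T}\|U^\tau y\|^2\le R$, then $y\in CR^mE_T+\mathbb Z^m$.

We also use three standard properties of mutual information. It is subadditive over observations that are conditionally independent given the input. It is at most the largest divergence of an output law from any fixed reference law. Revealing which of $\mathcal N$ cells contains the input lowers it by at most $\ln\mathcal N$. In particular, one reading of the array carries at most $D$ nats, as we see by taking the empty array as reference.

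Let $\mathbf a=(\mathbf a_0,\dots,\mathbf a_{T-1})$. Then
$$I(\theta_0;\mathbf a\mid x_0)\le\tfrac d2\ln T+C,\qquad I(x_T;\mathbf a\mid\theta_0,\omega_{\le T})\le nD+C.\tag{6}$$
For the first bound, reveal the translate of $E_T$ containing $\theta_0$, and use (2) and (G2). This argument works for any law of $\theta_0$. For the second, the last $n$ readings contribute at most $nD$. By (2) and (G1), each earlier reading contributes at most $C\gamma^{T-n-\tau}$.

Withholding $\theta_0$ raises $S_T$ by $I(\omega_{\le T};\theta_0\mid\mathbf a)\le I(\theta_0;\mathbf a\mid x_0)$, which is $O(\ln T)$ as claimed.

The process $X_\tau$ is stationary, so $J_T=I(X_0;\mathbf a)$ is subadditive in $T$. The chain rule gives
$$J_T=I(\theta_0;\mathbf a)+(\lambda T-S_T)+I(x_T;\mathbf a\mid\theta_0,\omega_{\le T}),$$
and independence gives $I(\theta_0;\mathbf a)\le I(\theta_0;\mathbf a\mid x_0)$. Hence $s=\lambda-\inf_TJ_T/T$ exists, and for every $T$,
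$$s\ge\frac{S_T-\frac d2\ln T-nD-C}{T}.\tag{7}$$

*Entropy growth rate —* We now prove Theorem 1. If $v>0$, take $\alpha=1/(1+\rho)$. If $v\le0$, take any $\alpha\in(\frac d{d+2},1)$ and, in this section only, put $\rho=(1-\alpha)/\alpha$. In both cases $D_\alpha\le\lambda$ and $\rho d<2$.

Define the tilted law $Q=\ell^\alpha P_0/M(\alpha)$ and put $g=\lambda-D_{\rm KL}(Q\Vert P_0)$. Direct substitution gives
$$0<D_{\rm KL}(Q\Vert P_1)=\rho\,[D_\alpha-D_{\rm KL}(Q\Vert P_0)]\le\rho g.\tag{8}$$
Thus $0<g\le\lambda$. Choose $\delta>0$ so small that $\rho_1=(1+\delta)^2\rho<2/d$, and define $A$ and the positive integer $L$ by
$$A=n\lambda+\tfrac d2\ln T,\qquad L+n=\lceil(1+\delta)A/g\rceil .$$

Consider a window $V=\{u+1,\dots,u+L\}$ with $n\le u\le T-L$. Let $\mathcal G$ consist of $\theta_0$ and all letters outside $V$. Let $\mathbb Q$ be the modified experiment in which the occupied detector returns a sample of $Q$ at the $L+n-1$ times $u-n<\tau<u+L$.

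Under $\mathbb Q$ and given $\mathcal G$, the information about $\omega_V$ comes from three periods.

- The times $\tau\le u-n$ contribute at most $C$, by (2) and (G1).
- Each modified time contributes at most $D_{\rm KL}(Q\Vert P_0)=\lambda-g$.
- The readings at times $\tau\ge u+L$ depend on $\omega_V$ only through $\theta_{u+L}$. As in (6), they contribute at most $\frac d2\ln T+C$.

Consequently,
$$H_{\mathbb Q}(\omega_V\mid\mathbf a,\mathcal G)\ge L\lambda-(L+n)(\lambda-g)-\tfrac d2\ln T-C\ge\delta A-C .$$
Since $L\le CA$, Fano's inequality shows that every estimator of $\omega_V$ fails with $\mathbb Q$-probability at least $c$, once $T$ exceeds a constant.

To return to the true law $\mathbb P$, include the identities of the occupied detectors in the sample space. Under $\mathbb Q$, the variable $\ln(d\mathbb Q/d\mathbb P)$ is then a sum of $L+n-1$ i.i.d. terms of mean $D_{\rm KL}(Q\Vert P_1)$. By (8) and the law of large numbers, it is at most $\rho_1A$ with $\mathbb Q$-probability tending to one as $T\to\infty$, uniformly in $n$. Every estimator therefore fails with $\mathbb P$-probability at least $ce^{-\rho_1A}$.

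The entropy of a distribution is at least one minus its largest probability. Applying the error bound to the most probable word gives
$$H(\omega_V\mid\mathbf a,\mathcal G)\ge ce^{-\rho_1A}.$$
There are $\lfloor T/(L+n)\rfloor$ disjoint admissible windows. Conditioning reduces entropy, so the chain rule yields
$$S_T\ge c\left\lfloor\frac T{L+n}\right\rfloor K^{-\rho_1n}\,T^{-\rho_1d/2}.\tag{9}$$

Take $\zeta_1>\rho_1/(1-\rho_1d/2)$ and $T=\lceil C_1K^{n\zeta_1}\rceil$ with $C_1\geq1$. Then $K^n\le T^{1/\zeta_1}$ and $L+n\le C\ln T$. For large $C_1$, Eq. (9) gives
$$S_T\ge \frac{c\,T^{1-\rho_1d/2-\rho_1/\zeta_1}}{\ln T},$$
and the exponent is positive. We can therefore choose $C_1$, independently of $n$, so that the numerator in (7) is at least $1$. This gives $s\ge1/T>0$. When $v>0$, we may take $\zeta_1$ arbitrarily close to $\zeta$, which completes the proof of Theorem 1. ∎

*Expansion in polymer excursions —* For the constructions, a wrong letter must leave a lasting displacement of the angles. Take two words of the same length $b$ whose last letters differ. Continue both with the same uniformly random sequence $z$, and start both trajectories from the same $\theta_0$. The displacement at time $b$ is
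$$\Delta=\theta'_b-\theta_b=\sum_{k=0}^{b-1}U^k\left[\varphi(x'_{b-1-k})-\varphi(x_{b-1-k})\right].\tag{10}$$
We say that $\varphi$ *spreads with exponent* $d'$ if
$$\mathbb P_z(\Delta\in RE_T+\mathbb Z^m)\le CR^mT^{-d'/2}\qquad(R,T\ge1),\tag{11}$$
uniformly in $b$ and in the two words. End Matter C constructs one drive that spreads with every exponent $d'<d$. End Matter D shows that (5) spreads with exponent $2\nu-1$.

Assume (11) and $v>0$. Fix $0<d''<d'$ and $0<\rho'<\min(\rho,1)$, and put $\alpha=1/(1+\rho')$. Then $D_\alpha>\lambda$, so $K^{\rho'}M(\alpha)^{1+\rho'}=e^{-\rho'(D_\alpha-\lambda)}<1$. Choose $\kappa\in(0,1)$ so small that
$$M_\kappa:=M(\alpha)+\kappa^\alpha\quad\text{satisfies}\quad q:=K^{\rho'}M_\kappa^{1+\rho'}<1.\tag{12}$$

The array has one *pixel* for each word of length $n$, and each pixel holds detectors $j=0,\dots,4m$. The first $n$ letters of $x$ select the pixel. Within it, detector $j$ is occupied with probability
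$$\pi_0=1-\kappa,\qquad \pi_j(\theta)=\frac\kappa{4m}\left(1+\tfrac12f_j(\theta)\right)\quad(j\ge1),$$
where the $f_j$ are the functions $\pm\cos2\pi\theta_i$ and $\pm\sin2\pi\theta_i$ of the $m$ coordinates. Data processing and the bound $D_{\rm KL}\le\chi^2$ give (2), uniformly in $n$ and $\kappa$.

Relative to the empty array, the likelihood of a state is $\mathcal L(X)=\sum_j\pi_j(\theta)\ell(a_j)$, where the $a_j$ are the outputs of its pixel. End Matter B proves that, for some $\beta>0$ independent of $n$,
$$\langle\mathcal L(X)^\alpha\rangle_0\le M_\kappa,\qquad \langle\mathcal L(X)^{1-\alpha}\mathcal L(X')^\alpha\rangle_0\le e^{-\beta\|\theta-\theta'\|^2},\tag{13}$$
where the second bound is for states in the same pixel.

Let $t\ge n$, and reveal $x_t$ and the first $n-1$ letters. By (6), this lowers the entropy by at most $C_n=n(D+\lambda)+C$. The remaining candidates are $x'=x\oplus\eta$, where $\oplus$ is letterwise addition modulo $K$ and $\eta$ is supported in $[n,t]$. They have equal prior weights, so
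$$S_t\le C_n+\mathbb E\ln\sum_\eta R_\eta,\qquad R_\eta=\prod_{\tau<t}\frac{\mathcal L_\tau(X'_\tau)}{\mathcal L_\tau(X_\tau)}.\tag{14}$$
The sum is a polymer partition function divided by the weight of the true path.

Let $\mathcal D(\eta)$ be the set of times at which the two paths are in different pixels. A time $\tau$ belongs to it exactly when $\eta$ is nonzero somewhere in $(\tau,\tau+n]$. Write its maximal intervals, the *excursions*, as $[u_i,b_i)$ for $1\le i\le r$. Their lengths are $L_i=b_i-u_i$. They are followed by gaps of lengths $T_i=u_{i+1}-b_i$, where $u_{r+1}=t$.

The support of $\eta$ lies in $\bigcup_i[u_i+n,b_i]$, and $\eta_{b_i}\ne0$. Hence at most $\prod_iK^{L_i-n+1}$ sequences $\eta$ give the same set $\mathcal D$. In End Matter B we deduce from (11) that, for each fixed $\eta$,
$$\mathbb E\exp\Big(-\beta\sum_{\tau<t,\ \tau\notin\mathcal D}\|\theta_\tau-\theta'_\tau\|^2\Big)\le\prod_{i=1}^rC(1+T_i)^{-d''/2}.\tag{15}$$

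Put $Z_{\mathcal D}=\sum_{\eta:\mathcal D(\eta)=\mathcal D}R_\eta^\alpha$. All its terms contain the factor $\prod_{\tau\in\mathcal D}\mathcal L_\tau(X_\tau)^{-\alpha}$. Call the remaining sum $\widetilde Z_{\mathcal D}$. Given $X_0$, the common factor is independent of $\widetilde Z_{\mathcal D}$, because at times in $\mathcal D$ the competitors read only other, empty pixels.

Since $1-\alpha\rho'=\alpha$, we have $\mathbb E[\mathcal L_\tau(X_\tau)^{-\alpha\rho'}\mid X_0]\le M_\kappa$. Jensen's inequality then gives
$$\mathbb EZ_{\mathcal D}^{\rho'}\le M_\kappa^{|\mathcal D|}\,(\mathbb E\widetilde Z_{\mathcal D})^{\rho'} .$$
By (13), the mean of each term of $\widetilde Z_{\mathcal D}$ is at most $M_\kappa^{|\mathcal D|}$ times the left side of (15). Counting the terms, we obtain
$$\mathbb EZ_{\mathcal D}^{\rho'}\le\prod_{i=1}^rCK^{-\rho'n}q^{L_i}(1+T_i)^{-\rho'd''/2}.\tag{16}$$

Because $\alpha,\rho'<1$, we have $(\sum_\eta R_\eta)^{\alpha\rho'}\le\sum_{\mathcal D}Z_{\mathcal D}^{\rho'}$. The list $(L_i,T_i)_{i\le r}$ determines $\mathcal D$, and $\sum_iT_i\le t$. Apply Jensen's inequality to (14) and sum over the $L_i$ using $q<1$. For every $f\ge0$ this gives
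$$S_t\le C_n+\frac1{\alpha\rho'}\Big(ft+\ln\sum_{r\ge0}\Gamma(f)^r\Big),\qquad \Gamma(f)=CK^{-\rho'n}\sum_{T\ge0}\frac{e^{-fT}}{(1+T)^{\rho'd''/2}}.\tag{17}$$

If $\rho'd''>2$, then $\Gamma(0)<1$ for large $n$, and $S_t$ is bounded. Such $\rho',d''$ exist whenever $d'>2$ and $\rho d'>2$. This proves Theorem 2(a) and Theorem 3.

If $\rho'd''<2$, then $\Gamma(f)\le CK^{-\rho'n}f^{-(1-\rho'd''/2)}$ for $0<f\le1$. For large $n$, choose $f$ to make this bound equal to $1/2$. Then
$$s\le CK^{-n\rho'/(1-\rho'd''/2)} .$$
In Theorem 2(b) we have $\rho<2/d<1$, so $\rho'$ and $d''$ may be taken arbitrarily close to $\rho$ and $d$. This proves Theorem 2(b). ∎

*Approaching the tree threshold —* For unit-variance Gaussian detectors with shift $\mu$, one has $D_\alpha=\alpha\mu^2/2$ and $\rho=v/\lambda$. For $d\geq3$, the optimal threshold and the exponent for $0<v<v_c$ become
$$v_c=\frac{2\lambda}d,\qquad \zeta=\frac{v\,v_c}{\lambda\,(v_c-v)}.\tag{18}$$
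Thus $\zeta$ vanishes at the freezing point and diverges at $v_c$.

Moreover $d\le m^2$, with equality for a single Jordan block. Suppose that $0<v<2\lambda$ and that $\sqrt{2\lambda/v}$ is not an integer. By Theorems 1 and 2, the least number of angles that permits bounded entropy within the class (1), (2) is exactly
$$m_{\min}=\left\lceil\sqrt{2\lambda/v}\,\right\rceil .$$

*Conclusions —* Everywhere in the phase $v>0$ of Ref. [1], the exponentially growing set of detectors can be replaced by a fixed finite array, provided that the chaotic coordinate drives enough neutral ones. Within the class (1), (2), no fixed number of neutral coordinates covers that whole phase. For $d\ge3$, the best threshold is $D_{d/(d+2)}=\lambda$, strictly inside the frozen phase of the tree polymer.

We have not decided whether bounded entropy is possible at equality. The exact threshold of the analytic map (5) also remains open. There $d=2\nu^2$, so our results give linear growth for $\rho<1/\nu^2$ and bounded entropy for $\rho>2/(2\nu-1)$. Detectors with sharp edges in the angles violate (2) and would need a separate analysis.

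---

## End Matter

### A. Geometry of the neutral directions

Choose real Jordan coordinates $y_{i,k}$, $0\le k<m_i$, in which
$$(U^\tau y)_{i,k}=\sum_{j=0}^{m_i-1-k}\binom\tau j\,y_{i,k+j}\qquad(\tau\in\mathbb Z).$$
Define
$$E_T=\{y:\ |y_{i,k}|\le T^{-k-1/2}\ \text{for all } i,k\}.$$
Its volume is proportional to $T^{-d/2}$, since $\sum_{k<m_i}(k+\frac12)=m_i^2/2$. The formula for $U^\tau$ shows that its operator norm is at most $C(1+|\tau|)^{m-1}$, and that $U^\tau E_T\subset CE_T$ for $|\tau|\le T$.

For (G1), sum the differences of the kicks:
$$\|\theta_\tau-\theta'_\tau\|\le\sum_{k\ge0}C(1+k)^{m-1}\gamma^{u-\tau+1+k}\le C\gamma^{u-\tau}.$$

For (G2), tile $\mathbb R^m$ by translates of $E_T$. Their diameter is bounded, so at most $CT^{d/2}$ of them meet the unit cube. Also, $|U^\tau y|\le CT^{-1/2}$ for $y\in E_T$ and $0\le\tau<T$.

For (G3), let $\delta_0=1/(2+2|U|)$, where $|U|$ is the operator norm. Put $k_0=\lceil R/\delta_0^2\rceil$ and $T'=\lfloor T/k_0\rfloor$. If $T'<m$, then $T\le CR$, and $CR^mE_T$ contains a fundamental domain, so there is nothing to prove.

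Otherwise, one of $k_0$ disjoint intervals of length $T'$ contributes at most $\delta_0^2$ to the sum. Let it start at $\tau_0$, and let $y_\tau$ be the shortest lift of $U^\tau y$. Within this interval, $y_{\tau+1}-Uy_\tau$ is an integer vector of norm at most $1/2$, so it vanishes. Hence
$$\sum_{\tau<T'}|U^\tau y_{\tau_0}|^2\le\delta_0^2 .$$

The matrices with entries
$$T'^{\,-j-k-1}\sum_{\tau<T'}\binom\tau j\binom\tau k,\qquad 0\le j,k<m,$$
are positive definite for $T'\ge m$. As $T'\to\infty$, they converge to the Gram matrix of the functions $x^j/j!$ on $[0,1]$. Their least eigenvalues are therefore bounded below. Applying this to the polynomials $\tau\mapsto(U^\tau y_{\tau_0})_{i,0}$ gives $y_{\tau_0}\in CE_{T'}$.

Since $T/T'\le CR$, we have $E_{T'}\subset CR^mE_T$. Thus $U^{-\tau_0}y_{\tau_0}$, which is a lift of $y$, lies in $CR^mE_T$.

### B. Proof of Eqs. (13) and (15)

We have $\mathcal L\le\ell(a_0)+\sum_{j\ge1}\pi_j\ell(a_j)$, and the last sum has mean $\kappa$ in the empty array. Subadditivity and concavity of $y\mapsto y^\alpha$ give the first bound in (13).

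Since $\alpha\ge1/2$, the weighted arithmetic–geometric mean inequality gives, for $y,y'\ge0$,
$$(1-\alpha)y+\alpha y'-y^{1-\alpha}y'^{\,\alpha}\ge(1-\alpha)\big(\sqrt y-\sqrt{y'}\big)^2 .$$
Integrating, and bounding total variation by Hellinger distance, we get
$$1-\langle\mathcal L(X)^{1-\alpha}\mathcal L(X')^\alpha\rangle_0\ge(1-\alpha)\,{\rm TV}(W_X,W_{X'})^2 .$$
For states in the same pixel, looking at a single detector gives
$${\rm TV}(W_X,W_{X'})\ge{\rm TV}(P_0,P_1)\max_j|\pi_j(\theta)-\pi_j(\theta')|\ge c\|\theta-\theta'\| .$$
This proves the second bound in (13).

For (15), fix $\eta$ and a gap $[b,b+T)$ with $T\ge1$. The differences $\theta'_\tau-\theta_\tau$ do not depend on $\theta_0$. Let $w$ be the supremum of
$$\exp\Big(-\beta\sum_{j<T}\|\theta'_{b+j}-\theta_{b+j}\|^2\Big)$$
over all choices of the letters of $x$ after position $b+T$, with $x'=x\oplus\eta$. Then $w$ depends only on $\omega_{\le b+T}$.

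Let $\Delta$ be the displacement (10) for the first $b$ letters of $x$ and $x'$, with the common continuation $z=x_b$. The last letters of these words differ, because $\eta_b\ne0$. Moreover, $\eta$ vanishes on $(b,b+T]$. Applying (G1) to each of the two trajectories shows that, for every choice in the supremum,
$$\|\theta'_{b+j}-\theta_{b+j}-U^j\Delta\|\le C\gamma^{T-j}\qquad(0\le j<T).$$
The squares of these errors have a bounded sum. Hence
$$w\le C\exp\Big(-\frac\beta2\sum_{j<T}\|U^j\Delta\|^2\Big).$$

Put $R=1+(d'/\beta)\ln T$. If the sum in the exponent exceeds $R$, then $w\le CT^{-d'/2}$. Given $\omega_{\le b}$, the opposite event has probability at most $CR^{m^2}T^{-d'/2}$, by (G3) and (11). Therefore
$$\mathbb E[w\mid\omega_{\le b}]\le C(1+T)^{-d''/2}.$$
This also holds for an empty gap, with $w=1$.

The left side of (15) is at most $\mathbb E\prod_iw_i$. The weights $w_1,\dots,w_{i-1}$ are functions of $\omega_{\le b_i}$. Taking conditional expectations from the last gap to the first proves (15).

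### C. An optimal drive

The drive writes successive hashes of the future letters into successive digits of the angles. Since (10) adds many shifted copies of each hash, the hashes must remain nearly uniform under all such additions.

**Lemma.** *There is $A_0$ such that, for every large prime $p$ and $l=\lceil A_0\ln p\rceil$, there are $h_1,\dots,h_l\in\mathbb F_p^m$ with the following property. Let $c_0,\dots,c_{l-1}$ be integers with $|c_k|<K$ and $c_0\ne0$, and put*
$$\tilde h_r=\sum_{k=0}^{l-r}c_kU^kh_{r+k}.$$
*Then, for independent uniform letters $z_r$, the sum $\sum_{r=1}^lz_r\tilde h_r$ takes each value with probability at most $2p^{-m}$.*

*Proof.* Let $\psi(y)=K^{-1}\sum_{a=0}^{K-1}e^{2\pi iay}$. Since $|\psi|<1$ off the integers, we can fix $k_1$ with $\int_0^1|\psi|^{k_1}<1/(8K)$. For large $p>K$, the average of $|\psi|^{k_1}$ over the points $j/p$ obeys the same bound.

Choose the $h_r$ independently and uniformly. For fixed $(c_k)$, the map $h\mapsto\tilde h$ is triangular and invertible, so the $\tilde h_r$ are also independent and uniform. The Fourier coefficient of the law of $\sum_rz_r\tilde h_r$ at $\xi\in\mathbb F_p^m$ is $\prod_r\psi(\xi\cdot\tilde h_r/p)$. With $A_0=m(k_1+1)$,
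$$\mathbb E_h\sum_{(c_k)}\sum_{\xi\ne0}\prod_r|\psi(\xi\cdot\tilde h_r/p)|^{k_1}\le(2K)^l\,p^m\,(8K)^{-l}\le p^{-mk_1}.$$
For some $h$, all these Fourier coefficients therefore have modulus at most $p^{-m}$. Fourier inversion finishes the proof. ∎

Choose primes $2^{j+j_0}<p_j<2^{j+j_0+1}$ for $j\ge1$, with $j_0$ fixed and large. Take $l_j$ and $h^{(j)}$ from the lemma, and put
$$\sigma_j=l_1+\dots+l_j,\qquad \Pi_j=p_1\cdots p_j,\qquad \sigma_0=0,\quad\Pi_0=1 .$$
Both $\sigma_j$ and $\ln\Pi_j$ are of order $j^2$. Let $Y_j(z)\in\{0,\dots,p_j-1\}^m$ represent $\sum_{r=1}^{l_j}z_{\sigma_{j-1}+r}h_r^{(j)}$ modulo $p_j$. For a sequence with first letter $\omega_1$ and remainder $z$, define
$$\varphi(\omega_1z)=\omega_1\sum_{j\ge1}\frac{Y_j(z)}{\Pi_j}.$$
If two sequences share their first $k$ letters and $\sigma_{j-1}<k\le\sigma_j$, their drives differ by at most $C/\Pi_{j-1}\le Ce^{-ck}$. Thus $\varphi$ is Hölder.

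Insert this drive into (10), where $z$ again denotes the common continuation. We obtain $\Delta=\sum_jG_j/\Pi_j$, where $G_j\in\mathbb Z^m$ depends only on $z_1,\dots,z_{\sigma_j}$. In the $k$th term of (10), the window read by $Y_j$ is moved $k$ letters toward the past. Hence
$$G_j\equiv\sum_{r=1}^{l_j}z_{\sigma_{j-1}+r}\,\tilde h_r^{(j)}+(\text{a function of }z_{\le\sigma_{j-1}})\pmod{p_j}.$$
Here $c_k=\omega'_{b-k}-\omega_{b-k}$ for $k<b$, and $c_k=0$ otherwise. In particular $c_0\ne0$. By the lemma, given $z_{\le\sigma_{j-1}}$, each residue of $G_j$ has probability at most $2p_j^{-m}$.

Next we control the finer digits. In $G_i$, only the terms with $k<\sigma_i$ depend on $z$. Thus $G_i$ varies by at most $Cp_i\sigma_i^m$ as $z$ varies. The tail $\sum_{i>j}G_i/\Pi_i$ therefore varies by at most
$$C\sum_{i>j}\frac{\sigma_i^m}{\Pi_{i-1}}\le\frac{Cj^{2m}}{\Pi_j}.$$

Fix $y$, and suppose that $\|\Delta-y\|\le1/\Pi_J$. For every $j\le J$, the vector $G_j$ must then lie, modulo $\Pi_j\mathbb Z^m$, within distance $Cj^{2m}$ of a point determined by $z_{\le\sigma_{j-1}}$. Since $p_j$ divides $\Pi_j$, this leaves at most $Cj^{2m^2}$ residues modulo $p_j$. Conditioning block by block gives
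$$\mathbb P_z\big(\|\Delta-y\|\le1/\Pi_J\big)\le\prod_{j\le J}Cj^{2m^2}p_j^{-m}=\Pi_J^{-m}\,e^{O(J\ln(J+1))}.$$

Now $\ln\Pi_J$ is of order $J^2$, while $\ln p_{J+1}=O(J)$. Interpolating between consecutive radii $1/\Pi_J$, we find for every $\delta\in(0,1)$ that
$$\mathbb P_z(\|\Delta-y\|\le r)\le C_\delta\,r^{m-\delta}\qquad(0<r\le1),$$
uniformly in $y$, $b$ and the two words.

Finally, $RE_T$ is covered by $CR^mT^{-d/2}r^{-m}$ balls of radius $r=T^{-m}$. This gives (11) with $d'=d-2m\delta$, and hence with every $d'<d$.

### D. The analytic drive

For the map (5), the Jordan coordinates $y_{1,k},y_{2,k}$ are the two components of $q_{\nu-k}$. On $RE_T$ we therefore have $|q_1|\le\sqrt2\,RT^{-(2\nu-1)/2}$.

Identify $\mathbb R^2$ with $\mathbb C$, write $e(y)=e^{2\pi iy}$, and regard the continuation $z$ as a uniform point of $[0,1)$. Let $w_k,w'_k$ be the integers whose base-$K$ digits are the last $k$ letters of the two words. Then $w_k\not\equiv w_k'\pmod K$. The $q_1$ component of $\Delta$ is
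$$F(z)=\sum_{k=1}^be(z/K^k)\left[e(w'_k/K^k)-e(w_k/K^k)\right].$$
Both $|F'|$ and $|F''|$ are bounded uniformly in the words.

We claim that $|F'|\ge c$. In $F'/2\pi$, the first term has modulus at least $2\sin(\pi/K)/K\ge4/K^2$. The moduli of the other terms sum to at most $2/(K(K-1))$, which is smaller when $K\ge3$. For $K=2$, the first term has modulus $1$. The second has modulus $\sqrt2/4$, because $w_2'-w_2$ is odd, and the rest sum to at most $1/2$. This proves the claim.

We can therefore divide $[0,1)$ into a bounded number of intervals, on each of which ${\rm Re}\,F$ or ${\rm Im}\,F$ is monotone with derivative of modulus at least $c/2$. The range of $F$ has bounded diameter, so only boundedly many integer translates matter. It follows that
$$\mathbb P_z(\|F(z)\|\le r)\le Cr\qquad(r>0).$$
Taking $r=\sqrt2\,RT^{-(2\nu-1)/2}$ proves (11) with $d'=2\nu-1$.
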